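\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathsf T}
\newcommand{\Clear}{\textnormal{\textsc{Clear}}}
\DeclareMathOperator{\smax}{smax}
\allowdisplaybreaks

\begin{document}
\title{Safe Time-Varying Strongly Convex Optimization for Flat Systems: Input Bounds Independent of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differentially flat system can be made to act as the solver of a time-varying convex program. We ask how much input this takes, measured by the $k$th derivative of the $m$-dimensional flat output. For strongly convex objectives with known modulus and convex constraints known in advance, we construct a controller that samples only a subgradient at the current output. Started from an admissible state, it never violates the constraints, and its input is at most $C_k(m\ln 2m)^{2k}L$ for a chosen budget $L$. If the $k$th derivative of the optimizer is bounded by $L$, the error meets any prescribed vanishing tolerance after a finite time. Otherwise, the asymptotic error is controlled by the optimality gap of the best clairvoyant plan with input $L$. The objective may be nonsmooth in the output and discontinuous in time. Its conditioning affects the sampling rate but not the input bound. A variant handles smooth, strictly feasible constraints revealed online. Conversely, on unconstrained problems with condition number $\kappa$, every deterministic controller that senses the objective locally needs, in the worst case, an input of order $\min\{m,\kappa\}^{k-1/2}L$, even if it measures all derivatives. We match this bound when $\kappa\le m$.
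\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} tasks of an autonomous system can be written as optimization problems whose data change while the system moves. Zheng, Simpson-Porco, and Mallada \cite{zsm} showed that, for differentially flat systems, such a task needs no separate planner: feedback turns the plant into an algorithm whose output converges to the moving optimizer. An iterate of this algorithm is a physical position, and each step has to be produced by an actuator. The input it requires is therefore as basic as the iteration count of a numerical method.

Existing designs fall mainly into two groups. Prediction--correction methods \cite{fazlyab,simonetto,zsm} converge exactly. They invert a Hessian and, for a plant of order $k$, use derivatives of the data up to order $k+1$. Gradient-based methods \cite{subotic,bianchin,davydov} need less information but, without feedforward, leave an error that is reduced by raising a gain. In both groups the input depends on the shape of the objective, and it can far exceed what is needed to follow the optimizer itself. This matters most under constraints, since barriers and penalties are ill conditioned by design. Accordingly, \cite{zsm} treats saturation empirically and leaves constraint satisfaction during transients open.

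This work shows that the shape of the objective can be removed from the input bound, at a price polynomial in the output dimension, and that a polynomial price is unavoidable.

\subsubsection*{Contributions}
Throughout, ``input'' means the flat input $y^{(k)}\in\R^m$, the objective is strongly convex with known modulus $\mu$, and $L$ is an input budget.
\begin{itemize}
\item \emph{Input Bounds without Condition Numbers.} For constraints known in advance and an admissible initial state, one controller keeps the output feasible at all times with input at most $\Gamma L$, where $\Gamma\le C_k(m\ln 2m)^{2k}$. It samples only subgradients at the current output. Whenever $|y^{*(k)}|\le L$, it converges to the optimizer $y^*$ at any prescribed rate (Theorem~\ref{thm:main}).
\item \emph{Comparison with Clairvoyant Planning.} If the optimizer is not smooth, the same controller has asymptotic error at most $\Gamma\sqrt{\delta_L/\mu}$. Here $\delta_L$ is the best asymptotic optimality gap of a planner that knows the entire problem and has input $L$. The controller does not know $\delta_L$.
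\item \emph{Constraints Revealed Online.} Feasibility at all times needs no preview if the feasible sets are bounded, vary smoothly, and share a known strictly feasible point, provided $L$ is large enough and a sufficiently accurate plan exists (Theorem~\ref{thm:online}).
\item \emph{Fundamental Limits.} For deterministic controllers with local information on unconstrained problems, the least worst-case input has order $\kappa^{k-1/2}L$ when $\kappa\le m$. For all larger $\kappa$ its order lies between $m^{k-1/2}L$ and $(m\ln 2m)^{2k}L$ (Corollary~\ref{cor:law}). We do not determine the exact exponent of $m$.
\end{itemize}

\subsubsection*{Other related literature}
The construction draws on three lines of work.

\noindent\textbf{Oracle complexity.} In static convex optimization, the cost of gradient methods depends on conditioning, while that of cutting-plane methods depends mainly on dimension \cite{ny}. Corollary~\ref{cor:law} is a counterpart for actuation. We use the center-of-gravity method \cite{levin,newman}, and we aggregate cuts into certificates in the spirit of \cite{nor}. The lower bound adapts resisting oracles \cite{ny} and local smoothing \cite{gn}. Lower bounds on the tracking error of discrete-time first-order methods, without actuation limits, appear in \cite{madden}.

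\noindent\textbf{Online optimization with movement costs.} Convex body chasing gives dimension-dependent bounds on path length \cite{bubeck,sellke}, and has been used in control to select models consistent with the data \cite{ho}. Cutting planes at several scales appear in contextual search \cite{gollapudi}. These works do not bound higher derivatives of the query path pointwise in time. Our dimension-free upper bound uses the dynamic regret argument of \cite{zinkevich}.

\noindent\textbf{Robust and safe control.} Higher-order sliding modes track a signal with bounded $k$th derivative when the tracking error is measured \cite{levant}. Here the error is not measured, and a subgradient may be almost orthogonal to it. Our outer loop follows the zooming idea of quantized control \cite{bl}. Control barrier functions enforce several constraints when their inequalities are compatible \cite{breeden,cohen}. We obtain safety from convex combinations of feasible curves.

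\subsubsection*{Outline of the paper}
Section~\ref{sec:flat} recalls flatness, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:search} develops a recursive search, which Section~\ref{sec:control} turns into controllers. Section~\ref{sec:limits} gives the fundamental limits, Section~\ref{sec:practical} discusses implementation, and Section~\ref{sec:end} concludes.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $y^{[j]}=(y,\dot y,\dots,y^{(j)})$. The symbols $C$ and $C_k$ denote constants that depend only on $k$ and may change between occurrences. A \emph{curve} is a $C^{k-1}$ map into $\R^m$ whose $(k-1)$th derivative is locally Lipschitz. Bounds on $k$th derivatives hold almost everywhere. All polynomials in time, including Taylor polynomials, have degree less than $k$.

\section{Differential Flatness}\label{sec:flat}

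A system $\dot x=f(x,u)$ is flat if its state and input can be recovered from an output $y\in\R^m$ and finitely many derivatives; in particular, $u=\alpha(y^{[k]})$. As in \cite{zsm}, we take this parametrization to be valid along the motions considered. The controller may then assign
\[
y^{(k)}=v
\]
by applying $u=\alpha(y^{[k-1]},v)$. All our bounds concern $v$, which for a mechanical system is typically an acceleration.

To compare curves over a horizon $\tau>0$, define
\[
J_{t,\tau}w=\big(\tau^{j-k}w^{(j)}(t)\big)_{j=0}^{k-1}\in\R^{km},
\]
and $\|w\|_{t,\tau}=|J_{t,\tau}w|$. Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. The \emph{blend} from $p$ to $q$ on $[t,t+\tau]$ is the curve
\[
s\mapsto p(s)+\chi\big(\tfrac{s-t}{\tau}\big)\big(q(s)-p(s)\big).
\]

\begin{lem}[Scaled jets]\label{lem:jets}
There is $c=c(k)\ge k$ with the following properties.

\noindent(a) If $\tau'\le\tau$, then $\|w\|_{t,\tau}\le\|w\|_{t,\tau'}\le(\tau/\tau')^k\|w\|_{t,\tau}$.

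\noindent(b) If $|s-t|\le\tau$ and $|w^{(k)}|\le\ell$ between $t$ and $s$, then $\|w\|_{s,\tau}\le3\|w\|_{t,\tau}+2\ell$.

\noindent(c) Let $t\le s_1<\dots<s_k\le t+\tau$, with $s_{l+1}-s_l\ge\tau/(3k)$. If $|w(s_l)|\le\ell\tau^k$ for all $l$ and $|w^{(k)}|\le2\ell$ on $[t,s_k]$, then $\|w\|_{t,\tau}\le c\ell$.

\noindent(d) If $|p^{(k)}|,|q^{(k)}|\le1$ on $[t,t+\tau]$, the $k$th derivative of their blend has norm at most $c(1+\|p-q\|_{t,\tau})$.
\end{lem}
\begin{proof}See Appendix~\ref{app:jets}.\end{proof}

\section{Problem Statement}\label{sec:problem}

Let $\K(t)\subseteq\R^m$, $t\ge0$, be nonempty, closed, and convex. We wish to keep $y(t)\in\K(t)$ while steering the output to
\[
y^*(t)=\arg\min_{y\in\K(t)}f_0(y,t).
\]

\begin{ass}[Strong convexity and local sensing]\label{ass:obj}
The function $f_0$ is bounded on bounded subsets of $\R^m\times[0,\infty)$, and $f_0(\cdot,t)-\frac\mu2|\cdot|^2$ is convex for a known $\mu>0$. At times $s$ of its choice, the controller receives an arbitrary subgradient $g(s)\in\partial_yf_0(y(s),s)$. It has no other access to $f_0$.
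\end{ass}

In particular, subgradients are bounded on bounded sets, although no bound is known. Given $L>0$, a curve $w$ is \emph{admissible} on an interval if $w(t)\in\K(t)$ and $|w^{(k)}|\le L$ there. Admissible curves form a convex set. We use one of two assumptions on the constraints.

\begin{ass}[Constraints known in advance]\label{ass:known}
The controller knows $\K(\cdot)$, and some curve admissible on $[0,\infty)$ starts from the initial state $y^{[k-1]}(0)$.
\end{ass}

The second condition holds for every state if $\K=\R^m$, and for every feasible state at rest if $\K$ is constant.

\begin{ass}[Constraints revealed online]\label{ass:online}
We have $\K(t)=\{y:|y|\le D,\ f_i(y,t)\le0,\ i\in I\}$, where $I$ is finite. Each $f_i$ is convex in $y$ and $C^k$ in $t$, with $f_i(0,t)\le-\rho<0$ and $|\partial_t^kf_i(y,t)|\le M$ for $|y|\le D$. The controller knows $D$ and $M$, and at time $t$ it learns the functions $\partial_t^jf_i(\cdot,t)$, $0\le j<k$. The output starts at rest at the origin, and $L\ge2MD/\rho$.
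\end{ass}

The \emph{gap} of $w$ at time $t$ is $f_0(w(t),t)-f_0(y^*(t),t)$. Our benchmark is the best asymptotic gap of a clairvoyant plan,
\[
\delta_L=\inf_w\ \limsup_{t\to\infty}\big[f_0(w(t),t)-f_0(y^*(t),t)\big],
\]
where $w$ ranges over curves admissible on some half-line $[t_0,\infty)$. If $|y^{*(k)}|\le L$, then $\delta_L=0$. The benchmark remains meaningful when changes of the active set put corners in $y^*$.

If $y(s)$ is feasible and $w$ has gap at most $\delta$ at time $s$, strong convexity gives
\begin{equation}\label{eq:basic}
g(s)^\T\big(y(s)-w(s)\big)\ge\tfrac\mu2|y(s)-w(s)|^2-\delta .
\end{equation}
If $w(s)$ is feasible, then also $|w(s)-y^*(s)|\le\sqrt{2\delta/\mu}$.

\subsection{Example \#1: Integrator}
Take $k=m=1$ and $f_0=\frac12h(t)y^2$, with $1\le h\le2$. The optimizer is at rest. The law of \cite{zsm} with gain $a_0$ is $v=-(a_0+\dot h/h)y$, which has no bound over this class. In any dimension, the gradient flow $v=-a_0\nabla_yf_0$ follows an optimizer of speed $L$ with asymptotic error at most $L/(a_0\mu)$. For Hessians bounded by $\kappa\mu$, the resulting estimate of its input is $\kappa L$.

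\subsection{Example \#2: Moving Valley}
For $m=2$, $|w(t)|\le1$, and $W\ge2$, the minimizer of
\[
f_0=\tfrac12|y|^2+\max\{2|y_1-w_1(t)|,\ W|y_2-w_2(t)|\}
\]
is $w(t)$. The subgradient does not indicate the direction of $w_1$ unless $|y_2-w_2|\le2|y_1-w_1|/W$. The plant must therefore find an arbitrarily narrow moving valley before it learns which way to travel along it. A cutting-plane method cannot simply be executed by the plant: while it travels to the next query point, the valley may move by many times its width.

\subsection{Key Features}
Our controller treats short searches as its queries. Each short search proves that a small ball of states contains no candidate trajectory. Since the candidates form a convex set, this yields a separating hyperplane with a margin. The margin absorbs the drift of the candidates during a much longer search, which can then run as if the problem were static. A short search is a scaled copy of a long one, and only one scale moves the plant at any time. Poor conditioning thus adds scales without adding input.

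\section{Recursive Search Framework}\label{sec:search}

In the constructions and their proofs, we rescale $y$ so that $L=1$. The theorems are stated in the original units. The first step finds a safe curve near a proposed polynomial, or proves that there is no admissible curve close to it.

\begin{lem}[Safe curve or separating vector]\label{lem:anchor}
Let Assumption~\ref{ass:known} hold, or let Assumption~\ref{ass:online} hold and $\tau^k\le D$. Given a polynomial $P$ and $r>0$, the data available at time $t$ determine one of the following:

\noindent(i) a curve $q$ admissible on $[t,t+\tau]$ with $\|q-P\|_{t,\tau}\le r+c$;

\noindent(ii) a unit vector $\xi$ such that $\xi^\T J_{t,\tau}(w-P)\ge r$ for every $w$ admissible on $[t,t+\tau]$.
\end{lem}
\begin{proof}See Appendix~\ref{app:anchor}.\end{proof}

Set $b=4^k(39c+31)$. Let $N$ be the least positive integer for which
\begin{equation}\label{eq:const}
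N\ge3km\ln(A+1),\quad A:=13b\lambda^k,\quad\lambda:=3N.
\end{equation}
Then $k\le N\le Cm\ln 2m$.

Fix a margin $\gamma>0$. The procedure $\Clear(t,\tau,P)$ occupies $[t,t+\tau]$ and returns a unit vector. It is called while the output follows a curve $p$ that is admissible on this interval and satisfies
\begin{equation}\label{eq:pre}
\|p-P\|_{t,\tau}\le14A\lambda^k .
\end{equation}
Write $X(w)=J_{t,\tau}(w-P)$. The steps are as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:anchor} with $r=A$. In case (ii), keep following $p$ and return $\xi$.
\item In case (i), blend from $p$ to $q$ during the first third of the interval. Sample $g=g(s)$ at $s=t+\tau/3$.
\item If $10A|g|\tau^k<\gamma$, follow $q$ during the middle third and set
\[
\Pi=\{x:\ g^\T T(X(q)-x)+|g|\ge\gamma\tau^{-k}\}.
\]
Here $T$ is the linear map with $TJ_{t,\tau}\pi=\tau^{-k}\pi(s)$ for all polynomials $\pi$.
\item Otherwise, divide the middle third into $N$ slots of length $\tau'=\tau/\lambda$, starting at times $t_0,\dots,t_{N-1}$. Let $Q_0\subset\R^{km}$ be the closed ball of radius $A+1$ about the origin. In slot $i$, let $x_i$ be the centroid of $Q_i$ and $P_i$ the polynomial with $X(P_i)=x_i$. Call $\Clear(t_i,\tau',P_i)$, with $q$ as the curve being followed, and let $\xi_i$ be its result. Let $S_i$ be the invertible map with $S_iJ_{t,\tau}\pi=J_{t_i,\tau'}\pi$ for all polynomials $\pi$, and set
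\begin{gather*}
\zeta_i=S_i^\T\xi_i/|S_i^\T\xi_i|,\\
Q_{i+1}=\{x\in Q_i:\zeta_i^\T(x-x_i)\ge0\}.
\end{gather*}
At the end, set $\Pi=\{x:\zeta_i^\T(x-x_i)\ge1\text{ for all }i\}$.
\item Blend back to $p$ during the last third. Return the direction of the point of $\Pi$ nearest the origin, or any unit vector if $\Pi$ is empty.
\end{enumerate}

A \emph{survivor} of a call is a curve $w$, admissible on its interval, such that
\[
g(s)^\T\big(y(s)-w(s)\big)\ge\gamma
\]
at every sample taken during the call, including its subcalls.

\begin{lem}[Clearing a ball]\label{lem:clear}
Under Assumption~\ref{ass:obj} and the hypotheses of Lemma~\ref{lem:anchor}, a call takes finitely many samples, keeps the output feasible, and uses input at most $\Gamma_0:=CA\lambda^k$. Its result satisfies $\xi^\T X(w)\ge A$ for every survivor $w$. In particular, no survivor has $\|w-P\|_{t,\tau}<A$.
\end{lem}
\begin{proof}See Appendix~\ref{app:clear}.\end{proof}

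The bound $\Gamma_0\le C(m\ln 2m)^{2k}$ does not depend on $\gamma$ or on the size of the subgradients. We now use the absence of survivors to locate a good plan.

A \emph{round} of length $\tau$ starts at time $t$ with the output on an admissible \emph{base curve} $p$. Let $P$ be the Taylor polynomial of $p$ at $t$, and set
\[
\sigma=\tau/(3k),\qquad\gamma=\mu\tau^{2k}/16 .
\]
During the first two thirds of the round, the output follows $p$ except for the $k$ calls $\Clear(t+2l\sigma,\sigma,P)$, $l=0,\dots,k-1$. A curve $w$ admissible on $[t,t+2\tau/3]$ is a \emph{candidate} if $\|w-p\|_{t,\tau}\le2b$ and
\begin{equation}\label{eq:cand}
g(s)^\T\big(y(s)-w(s)\big)\ge\tfrac\mu2|y(s)-w(s)|^2-\gamma
\end{equation}
at all samples of the round.

\begin{lem}[Every candidate is accurate]\label{lem:round}
Under the hypotheses of Lemma~\ref{lem:clear}, let $w^\circ$ be admissible with gap at most $\delta$ on $[t,t+2\tau/3]$, and set $\tau_*=(16\delta/\mu)^{1/(2k)}$. Then every candidate $w$ satisfies
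\[
\|w-w^\circ\|_{t,\tau}\le2c\max\{1,(\tau_*/\tau)^k\}.
\]
If $\tau\ge\tau_*$ and $\|w^\circ-p\|_{t,\tau}\le2b$, then $w^\circ$ is a candidate.
\end{lem}
\begin{proof}See Appendix~\ref{app:round}.\end{proof}

The first conclusion holds even if $w^\circ$ is not known to be near the region searched. This is what permits global convergence.

\section{Safe Time-varying Optimization Framework}\label{sec:control}

Choose an initial length $\tau_0>0$ and a positive nonincreasing tolerance $\varepsilon(\cdot)$, and put $E=3b+2\Gamma_0+3$. Under Assumption~\ref{ass:known}, the controller runs consecutive rounds, starting from the curve given by that assumption. After two thirds of the round $[t,t']$, $t'=t+\tau$, it acts as follows.
\begin{itemize}
\item \emph{Success.} If some candidate $w$ is admissible on all of $[t,\infty)$, blend to $w$ during the last third and make it the base curve. Keep the length $\tau$ if $E\tau^k\le\varepsilon(t'+2\tau)$, and halve it otherwise.
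\item \emph{Failure.} If there is no such candidate, stay on $p$ and double the length.
\end{itemize}

\begin{thm}[Safe control without condition numbers]\label{thm:main}
There is $\Gamma=\Gamma(k,m)\le C_k(m\ln 2m)^{2k}$ such that, under Assumptions~\ref{ass:obj} and~\ref{ass:known}, the controller has the following properties.

\noindent(i) It takes finitely many samples in each bounded interval, $y(t)\in\K(t)$ for all $t\ge0$, and $|y^{(k)}|\le\Gamma L$.

\noindent(ii) If $\varepsilon(t)\to0$, then
\[
\limsup_{t\to\infty}|y(t)-y^*(t)|\le\Gamma\sqrt{\delta_L/\mu}.
\]

\noindent(iii) If $y^*$ is a curve with $|y^{*(k)}|\le L$, then $|y(t)-y^*(t)|\le\varepsilon(t)$ for all $t\ge3\max\{\tau_0,2\varrho_0\}$, where
\[
\varrho_0=\max_{0\le j<k}\Big(\frac{|y^{(j)}(0)-y^{*(j)}(0)|}{L}\Big)^{1/(k-j)} .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{rem}[Penalty weights cost no input]
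Under the assumptions of \cite{zsm} for inequality constraints, the multipliers satisfy a uniform bound $\Lambda$ in the $\ell_1$ norm. The function $f_0+\Lambda\max\{0,\max_if_i\}$ then has the constrained optimizer as its unconstrained minimizer. Its subgradients require only values and gradients at the current output. With $\K=\R^m$ and an exponential tolerance, Theorem~\ref{thm:main}(iii) gives global exponential convergence whenever $|y^{*(k)}|\le L$, with an input bound independent of $\Lambda$. Constraints treated in this way hold only asymptotically.
\end{rem}

Constraints that are not known in advance can also be enforced at all times.

\begin{thm}[Safety without preview]\label{thm:online}
Let Assumptions~\ref{ass:obj} and~\ref{ass:online} hold. Suppose that some curve admissible on $[0,\infty)$, unknown to the controller, has gap at most $\delta\ge0$ at all times. Let $\varepsilon(\cdot)$ be positive and nonincreasing, with $\varepsilon\ge\Gamma\sqrt{\delta/\mu}$. Then a causal controller achieves Theorem~\ref{thm:main}(i), and
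\[
|y(t)-y^*(t)|\le\varepsilon(t)\quad\text{for all }t\ge(D/L)^{1/k}.
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:online}.\end{proof}

\section{Fundamental Limits on the Input}\label{sec:limits}

In this section $\K=\R^m$. Let $\mathcal F(\kappa,L)$ be the class of $C^\infty$ objectives with
\[
\mu I\preceq\nabla_{yy}f_0\preceq\kappa\mu I,\qquad|y^{*(k)}|\le L .
\]
From a fixed initial state, a deterministic controller assigns a curve $y_f$ to each $f\in\mathcal F(\kappa,L)$. We call it \emph{local} if $y_{f'}=y_f$ on $[0,t]$ whenever $f'=f$ in a neighborhood of $\{(y_f(s),s):s\le t\}$. This allows unlimited memory and continuous measurement of every derivative in $y$ and $t$. It includes the unconstrained controller of \cite{zsm}, with or without saturation.

\begin{thm}[Lower bound for local controllers]\label{thm:lower}
There are $c_k,d_k>0$ with the following property. Suppose $d:=\min\{m,\kappa\}\ge d_k$. For every local controller with $|y^{(k)}|\le c_kd^{k-1/2}L$ and every $a>0$, some $f_0\in\mathcal F(\kappa,L)$ gives $|y(t)-y^*(t)|\ge a/2$ for all $t\ge0$.
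\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For moderate condition numbers, replacing $\Clear$ by normalized gradient steps attains this bound.

\begin{thm}[Dimension-free control]\label{thm:kappa}
Given $\kappa$, there is a controller using only gradient samples that achieves Theorem~\ref{thm:main}(i) and (iii) on $\mathcal F(\kappa,L)$, with $\Gamma$ replaced by $C_k\kappa^{k-1/2}$.
\end{thm}
\begin{proof}See Appendix~\ref{app:kappa}.\end{proof}

\begin{cor}[Minimax input]\label{cor:law}
Let $\Gamma^*$ be the infimum of the ratios $U/L$ for which a local controller with $|y^{(k)}|\le U$ achieves $y(t)-y^*(t)\to0$ on all of $\mathcal F(\kappa,L)$. Then
\begin{align*}
\Gamma^*&\ge C_k^{-1}\min\{m,\kappa\}^{k-1/2},\\
\Gamma^*&\le C_k\min\{\kappa^{k-1/2},(m\ln 2m)^{2k}\}.
\end{align*}
\end{cor}
\begin{proof}
Combine Theorems~\ref{thm:main}, \ref{thm:lower}, and~\ref{thm:kappa}. If $\min\{m,\kappa\}<d_k$, use $\Gamma^*\ge1$: an optimizer with constant $k$th derivative of norm $L$ escapes every output with $U<L$.
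\end{proof}

\section{Practical Considerations}\label{sec:practical}

\noindent\textbf{Sampling and computation.} Conditioning is paid for in bandwidth. With $L=1$ and subgradients bounded by $G$, a call has no subcalls once its length is below $(\gamma/(10AG))^{1/k}$. The sampling rate grows without bound as the tolerance vanishes. We treat centroids and convex feasibility problems over curves as instantaneous computations. The constants are large, and we report no simulations.

\noindent\textbf{Measurement noise.} If each subgradient has an error of norm at most $\bar n$, then \eqref{eq:basic} holds with $\mu/2$ in place of $\mu$ and $\delta+\bar n^2/\mu$ in place of $\delta$. The proof of Theorem~\ref{thm:main} uses the samples only through \eqref{eq:basic} and their local boundedness. For the controller run with modulus $\mu/2$, part (i) is therefore unchanged, and part (ii) holds with the bound $\Gamma(2\delta_L/\mu+2\bar n^2/\mu^2)^{1/2}$.

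\noindent\textbf{Disturbances.} If $y^{[k-1]}$ is measured, an ideal integral sliding mode \cite{utkin} about the commanded curve cancels a bounded disturbance on $y^{(k)}$. The additional input is proportional to the disturbance bound and does not involve the objective.

\section{Conclusions and Future Work}\label{sec:end}

For strongly convex objectives and known convex constraints, a flat system started from an admissible state can safely track a moving optimizer from subgradients sampled along its own path. The input exceeds the bound on the optimizer's $k$th derivative by a factor that depends only on $k$ and $m$. For deterministic local controllers this factor must grow polynomially in $m$, whatever derivatives of the objective are available. Open questions include its exact exponent, which lies between $k-1/2$ and $2k$, and the best accuracy at a fixed sampling rate.

\appendix

\subsection{Proof of Lemma \ref{lem:jets}}\label{app:jets}
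Part (a) follows from the definition. The vector $z(s)=J_{s,\tau}w$ satisfies $\tau|\dot z|\le|z|+\ell$, so Gr\"onwall's inequality gives (b). For (c), rescale to $t=0$ and $\tau=1$. The Taylor polynomial of $w$ at $0$ has norm at most $3\ell$ at each $s_l$. These points are $1/(3k)$ apart, so Lagrange interpolation bounds its coefficients by $C\ell$. Part (d) follows from Leibniz' rule and (b) applied to $q-p$.

\subsection{Proof of Lemma \ref{lem:anchor}}\label{app:anchor}
Under Assumption~\ref{ass:known}, the vectors $J_{t,\tau}(w-P)$, with $w$ admissible on $[t,t+\tau]$, form a known convex set. If it meets the open ball of radius $r$ about the origin, we have (i). Otherwise, separating it from the ball gives (ii).

Under Assumption~\ref{ass:online}, let $\hat f_i(y,\cdot)$ be the Taylor polynomial of $f_i(y,\cdot)$ at $t$. It differs from $f_i$ by at most $M\tau^k$ on $[t,t+\tau]$. Let $\mathcal B$ be the convex hull of the curves on this interval with
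\[
|w|\le D,\quad|w^{(k)}|\le1,\quad\hat f_i(w(s),s)\le M\tau^k\quad(i\in I).
\]
This set is known at time $t$ and contains every admissible curve. By convexity of the $f_i$, every $w\in\mathcal B$ satisfies $f_i(w(s),s)\le2M\tau^k$.

If no $w\in\mathcal B$ has $\|w-P\|_{t,\tau}<r$, separation gives (ii). Otherwise take such a $w$ and set $q=(1-\theta)w$, where $\theta=\tau^k/D\le1$. Since $2MD/\rho\le1$,
\[
f_i(q(s),s)\le2M\tau^k-\theta\rho\le0,
\]
so $q$ is admissible. As $|\theta w|\le\tau^k$, Lemma~\ref{lem:jets}(c) gives $\|q-w\|_{t,\tau}\le c$, which proves (i).

\subsection{Proof of Lemma \ref{lem:clear}}\label{app:clear}
\emph{Safety and input.} We have $|X(q)|\le A+c\le2A$ and $|x_i|\le A+1$. By Lemma~\ref{lem:jets}(a),(b),
\[
\|q-P_i\|_{t_i,\tau'}\le\lambda^k\big(3(3A+1)+2\big)\le14A\lambda^k,
\]
so each subcall satisfies \eqref{eq:pre}. At every time, the output follows either an admissible curve or a single blend of two admissible curves. It is therefore feasible. Since $\|p-q\|_{t,\tau}\le16A\lambda^k$, Lemma~\ref{lem:jets}(a),(b),(d) bounds the input of both blends by $CA\lambda^k$, at every depth.

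\emph{Termination.} The input bound confines the output to a fixed bounded set during the outermost call. All samples thus satisfy $|g|\le G$ for some finite $G$. Lengths shrink by the factor $\lambda$ at each depth, and a call with $10AG\tau^k<\gamma$ has no subcalls. Hence the recursion tree is finite.

\emph{The returned vector.} We show, by induction from the leaves, that $\Pi$ contains $X(w)$ for every survivor $w$ and misses the ball $\{|x|\le A\}$. Since $\Pi$ is closed and convex, Step 5 then returns a vector with the stated property. A call that ends in Step 1 has this property by Lemma~\ref{lem:anchor}.

In Step 3, Taylor's formula gives
\[
\big|q(s)-w(s)-\tau^kT(X(q)-X(w))\big|\le2(\tau/3)^k\le\tau^k.
\]
Thus every survivor has $X(w)\in\Pi$. Lemma~\ref{lem:jets}(b) gives $|T|\le3$. For $|x|\le A$, the left side of the inequality defining $\Pi$ is at most $(9A+1)|g|<\gamma\tau^{-k}$, so $x\notin\Pi$.

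In Step 4, a survivor $w$ survives each subcall, so $\xi_i^\T J_{t_i,\tau'}(w-P_i)\ge A$. Let $\tilde w$ be $w$ minus its Taylor polynomial at $t$. Then
\[
J_{t_i,\tau'}(w-P_i)=S_i(X(w)-x_i)+J_{t_i,\tau'}\tilde w.
\]
Lemma~\ref{lem:jets}(a),(b) gives $|S_i|\le3\lambda^k$ and $\|\tilde w\|_{t_i,\tau'}\le2\lambda^k$. Therefore
\[
\zeta_i^\T(X(w)-x_i)\ge\frac{A-2\lambda^k}{3\lambda^k}\ge1,
\]
and $X(w)\in\Pi$.

If $\Pi$ contained a point $x$ with $|x|\le A$, the unit ball about $x$ would lie in $Q_N$. Gr\"unbaum's theorem \cite{grunbaum} states that a hyperplane through the centroid of a convex body leaves at most the fraction $1-1/\mathrm e$ of its volume on each side. By \eqref{eq:const}, the volume of $Q_N$ divided by that of the unit ball is at most
\[
(1-1/\mathrm e)^N(A+1)^{km}<\mathrm e^{-N/3}(A+1)^{km}\le1,
\]
a contradiction.

\subsection{Proof of Lemma \ref{lem:round}}\label{app:round}
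The last claim follows from \eqref{eq:basic}, because $\tau\ge\tau_*$ means $\gamma\ge\delta$.

For the first, put $\Delta=\|w-w^\circ\|_{t,\tau}$ and $\beta=\max\{1,(\tau_*/\tau)^k\}$, and suppose $\Delta>2c\beta$. Let
\[
\theta=\min\{\tfrac12,2b/\Delta\},\qquad z=(1-\theta)w+\theta w^\circ.
\]
The curve $z$ is admissible, and $\|z-P\|_{t,\tau}\le4b$. At the start of each of the $k$ calls,
\[
\|z-P\|_{t+2l\sigma,\sigma}\le(3k)^k(12b+2)<A.
\]
By Lemma~\ref{lem:clear}, each call contains a sample with $g^\T(y-z)<\gamma$.

Combine \eqref{eq:cand} for $w$ with \eqref{eq:basic} for $w^\circ$, and use
\[
(1-\theta)|y-w|^2+\theta|y-w^\circ|^2\ge\theta(1-\theta)|w-w^\circ|^2 .
\]
At every sample this gives
\[
g^\T(y-z)\ge\tfrac{\mu\theta}4|w-w^\circ|^2-\gamma-\theta\delta .
\]
Hence, at $k$ times that are at least $\sigma$ apart,
\[
|w-w^\circ|^2\le\frac{8\gamma}{\mu\theta}+\frac{4\delta}\mu
\le\tau^{2k}\Big(1+\frac\Delta{4b}+\frac{\beta^2}4\Big).
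\]
Lemma~\ref{lem:jets}(c), together with $b\ge c$ and $\Delta>2c\beta$, yields
\[
\Delta^2\le c^2\Big(\frac54\beta^2+\frac\Delta{4b}\Big)\le\Big(\frac5{16}+\frac18\Big)\Delta^2,
\]
which is impossible.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\emph{Part (i).} Base curves are admissible for all future time. The calls of a round satisfy \eqref{eq:pre}, since $\|p-P\|_{t+2l\sigma,\sigma}\le2(3k)^k$. The blend to a candidate is feasible and has input at most $C$; we take the constant in $\Gamma_0$ large enough to cover it. Lemma~\ref{lem:clear} now gives feasibility and $|y^{(k)}|\le\Gamma_0$. A length is halved only if $E\tau^k>\varepsilon(t'+2\tau)$, so lengths are bounded below on bounded time intervals. Each such interval therefore contains finitely many samples.

\emph{Four facts.} Let $w^\circ$ be admissible with gap at most $\delta$ on $[t_0,\infty)$, and consider rounds that start at or after $t_0$. Call a round \emph{long} if $\tau\ge\tau_*$ and \emph{short} otherwise. Let $\bar y$ consist of the base curves and the blends between them, and put $e=\bar y-w^\circ$. Then $|e^{(k)}|\le C$, and $y^{[k-1]}=\bar y^{[k-1]}$ at the start of every round. Set $\varrho(t)=\max_{j<k}|e^{(j)}(t)|^{1/(k-j)}$.

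(F1) A long round with $\|e\|_{t,\tau}\le2b$ succeeds, by Lemma~\ref{lem:round}.

(F2) At the end $t'$ of a successful round, Lemmas~\ref{lem:round} and~\ref{lem:jets}(b) give $|e(t')|\le(6c+4)\max\{\tau,\tau_*\}^k$. If the round is long, then also
\[
\|e\|_{t',\tau}\le\|e\|_{t',\tau/2}\le2^k(6c+4)\le b.
\]

(F3) If a long round of length $\tau$ starts at $t$, the first success from then on has length at most $\max\{\tau,2\varrho(t)\}$. Indeed, after $i$ failures the base curve is unchanged, and a round of length $2^i\tau$ starts at $s=t+(2^i-1)\tau$. Once $2^i\tau\ge\varrho(t)$, Lemma~\ref{lem:jets}(b) gives $\|e\|_{s,2^i\tau}\le3\sqrt k+4\le2b$, so (F1) applies.

(F4) Throughout a long round with $\|e\|_{t,\tau}\le b$, we have $|y-y^*|\le E\tau^k$. This follows from Lemma~\ref{lem:jets}(b) applied to $y-w^\circ$, and from $|w^\circ-y^*|\le\sqrt{2\delta/\mu}\le\tau^k$.

\emph{Part (iii).} Take $w^\circ=y^*$ and $\delta=t_0=0$, so that all rounds are long. By (F3), the first success has length $\tau_1\le\max\{\tau_0,2\varrho_0\}$, and it ends by time $2\tau_1$. By (F1) and (F2), all later rounds succeed. A sequence of halvings is finite by part (i), so a length is kept by time $3\tau_1$.

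Suppose that the length $\tau$ is kept at time $t'$. The next round and any halvings after it take at most $2\tau$ in total. Until a length is next kept, (F4) therefore gives
\[
|y(s)-y^*(s)|\le E\tau^k\le\varepsilon(t'+2\tau)\le\varepsilon(s).
\]
Repeating this argument proves (iii).

\emph{Part (ii).} We may assume $\delta_L<\infty$. Fix $\delta>\delta_L$ and a corresponding $w^\circ$. Enlarge $t_0$ so that $\varepsilon(t_0)<E\tau_*^k$. Every long success is then followed by a halving.

By (F1)--(F3), a maximal run of long rounds consists of finitely many failures followed by finitely many successes. It ends at a time $t_1$ with $\|e\|_{t_1,\tau_*}\le b$. We claim that
\begin{equation}\label{eq:short}
\|e\|_{t,\tau_*}\le C
\end{equation}
throughout the run of short rounds that starts at $t_1$. For $t\le t_1+3k\tau_*$ this follows from Lemma~\ref{lem:jets}(b). For later $t$, recall that failures double the length. Every closed subinterval of the run of length $2\tau_*$ therefore contains the end of a success, at which $|e|\le C\tau_*^k$ by (F2). Choose $k$ such times in $[t-3k\tau_*,t]$, at least $\tau_*$ apart. Lemma~\ref{lem:jets}(c) on this interval, followed by (b) and (a), gives \eqref{eq:short}.

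If the short run ends, the next round has length below $2\tau_*$ and starts with $\varrho\le C\tau_*$. By (F3), the ensuing long run lasts at most $C\tau_*$, so \eqref{eq:short} persists through it. The constants do not accumulate, because each long run ends with $\|e\|_{t_1,\tau_*}\le b$. If no long round occurs after $t_0$, the interpolation argument alone gives \eqref{eq:short} for large $t$.

Eventually, then, every round has length at most $C\tau_*$ and $|e|\le C\tau_*^k$. Taylor's formula from the start of each round gives $|y-\bar y|\le C\Gamma_0\tau_*^k$. Since $\tau_*^k=4\sqrt{\delta/\mu}$,
\[
\limsup_{t\to\infty}|y-y^*|\le C\Gamma_0\sqrt{\delta/\mu}.
\]
Let $\delta\downarrow\delta_L$. We set $\Gamma=C\Gamma_0$, with $C$ large enough that also $\Gamma\ge2^{k+2}E$.

\subsection{Proof of Theorem \ref{thm:online}}\label{app:online}
Let $w^\circ$ be the curve in the statement. The condition on the tolerance gives $\varepsilon\ge E(2\tau_*)^k$. If $\inf\varepsilon\ge D$, it suffices to stay at the origin. Otherwise $\tau_*<\tau_0:=D^{1/k}/2$. Run rounds with initial length $\tau_0$, initial base curve $p=0$, and the previous rule for keeping or halving the length. A halving requires $\tau>2\tau_*$, so all lengths lie in $[\tau_*,\tau_0]$.

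We maintain $\|p-w^\circ\|_{t,\tau}\le b$ at the start of each round. Initially, $|w^\circ|\le(2\tau_0)^k$ and Lemma~\ref{lem:jets}(a),(c) give the bound $2^kc\le b$.

At time $s=t+2\tau/3$ the controller can determine the candidates, since their definition involves only past constraints. By Lemma~\ref{lem:round} a candidate $w$ exists, and any choice satisfies $\|w-w^\circ\|_{s,2\tau}\le6c+4$. Apply Lemma~\ref{lem:anchor} on $[s,s+2\tau]$, with $r=6c+5$ and the Taylor polynomial of $w$ at $s$. The curve $w^\circ$ rules out case (ii). We obtain an admissible $q$ with $\|q-w^\circ\|_{s,2\tau}\le13c+9$.

Blend to $q$ during the last third and make it the base curve. The blend has input at most $C$, which we again include in $\Gamma_0$. The curve $q$ is admissible through the next round, and
\[
\|q-w^\circ\|_{t+\tau,\tau/2}\le4^k\big(3(13c+9)+4\big)=b .
\]
The invariant thus holds for either choice of the next length. The arguments for parts (i) and (iii) in Appendix~\ref{app:main} now apply with no failures, and a length is first kept by time $2\tau_0=D^{1/k}$.

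\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Scaling the objective, assume $\mu=2$. It suffices to give, for large $m$, an example with condition number at most $Cm$. In general we apply the construction to the first $\lfloor\min\{m,\kappa/C\}\rfloor$ coordinates and add the squared norm of the others.

\emph{The optimizer.} Choose an integer $\nu=\nu(k)$ with $2^\nu>(k-1)\nu+1$. For $m\ge6\nu$, form $B=\lfloor m/\nu\rfloor$ disjoint blocks of $\nu$ coordinates. For $i\ge0$, let $y_{i,l}$ denote coordinate $l$ of block $i\bmod B$. Fix a time unit $h$ and a sequence $\sigma$ of sign vectors $\sigma_i\in\{\pm1\}^\nu$.

Block $i\bmod B$ of the curve $w$ equals $a\sigma_i$ on $[(i-1)h,(i+2)h]$, and also at all earlier times if $i<B$. It blends to $a\sigma_{i+B}$ on $[(i+2)h,(i+B-1)h]$. Unused coordinates are zero. With $R=a\sqrt m$,
\[
|w|\le R,\qquad|w^{(k)}|\le CR/((B-3)h)^k .
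\]
Choose $h$ so that the last bound equals $L$. For small enough $c_k$, the input bound $U$ of the controller then satisfies
\begin{equation}\label{eq:inertia}
U(2h)^k\le a/2 .
\end{equation}

\emph{The objective.} Let $\omega:\R\to[0,1]$ be smooth, equal to $1$ on $[0,1]$, and supported in $(-\frac12,\frac32)$. With $W=24ma$, define
\begin{gather*}
\psi_*=|w(t)|^2-2w(t)^\T y,\qquad\psi_\infty=|y|^2-3R^2,\\
\psi_{j,l}=W\!\!\sum_{i\equiv j\ (\mathrm{mod}\ 2)}\!\!\omega(t/h-i)(a-\sigma_{i,l}y_{i,l})-2R^2,
\end{gather*}
for $j\in\{0,1\}$ and $1\le l\le\nu$. Each sum has at most one nonzero term. Let $\smax$ be the convolution of the maximum of $2\nu+2$ variables with a product of fixed smooth even densities, scaled to have support in $[-R^2/4,R^2/4]$. It is smooth and convex, its gradient is a probability vector, and its second derivatives are bounded by $C/R^2$. It is locally independent of any argument that is more than $R^2/2$ below another. Set
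\[
f_\sigma(y,t)=|y|^2+\smax\big(\psi_*,\psi_\infty,(\psi_{j,l})\big).
\]

All arguments are convex in $y$, so $\nabla_{yy}f_\sigma\succeq2I$. For $|y|\le2W$ their gradients have norm at most $4W$, so the Hessian is bounded by $4+CW^2/R^2\le Cm$. For $|y|>2W$, only $\psi_\infty$ contributes and the Hessian is $4I$.

At $y=w(t)$ we have $\psi_*\ge-R^2$, while the other arguments are at most $-2R^2$. Hence $f_\sigma=|y-w(t)|^2$ near $w(t)$, and $y^*=w$. Thus $f_\sigma\in\mathcal F(Cm,L)$ for every $\sigma$.

\emph{Hiding the optimizer.} Let $t_i=\max\{0,i-1\}h$. Block $i\bmod B$ of the Taylor polynomial of the output at $t_i$ visits at most $(k-1)\nu+1<2^\nu$ open orthants. Call $\sigma_i$ \emph{good} if its orthant is not visited. In that case, by \eqref{eq:inertia}, at every $t\in[ih,(i+1)h]$ some $l$ satisfies $\sigma_{i,l}y_{i,l}(t)\le a/2$. This implies $|y(t)-w(t)|\ge a/2$, and some $\psi_{j,l}$ is at least $10R^2$. Using this argument when $|y|\le4R$, and $\psi_\infty$ otherwise, we obtain along the output
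\begin{equation}\label{eq:hide}
\max\{\psi_\infty,\max_{j,l}\psi_{j,l}\}>R^2+2R|y|+R^2/2 .
\end{equation}
For every sign sequence, $\psi_*\le R^2+2R|y|$. Near a point satisfying \eqref{eq:hide}, the objective therefore does not depend on $\psi_*$.

\emph{Choosing the signs.} A good $\sigma_0$ is determined by the initial state. Suppose that $\sigma_0,\dots,\sigma_{i-1}$ are good for every continuation of the sequence. Then \eqref{eq:hide} holds along the output on $[0,ih]$ for every continuation. For $t<(i-\frac12)h$, the functions $\psi_{j,l}$ do not involve the later signs. The objectives of any two continuations therefore agree near the trajectory of either one on $[0,t_i]$. By locality, the output on $[0,t_i]$ is independent of the continuation, and we can choose $\sigma_i$ to be good for all of them. Induction gives a sequence whose terms are all good, so $|y(t)-y^*(t)|\ge a/2$ for all $t$.

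\subsection{Proof of Theorem \ref{thm:kappa}}\label{app:kappa}
We have $g=H(y-y^*)$ for an averaged Hessian $H$. Thus $g^\T(y-y^*)$ is at least both $\mu|y-y^*|^2$ and $|g|^2/(\kappa\mu)$. Let $\hat g=g/|g|$, with $\hat g=0$ if $g=0$. Then $w=y^*$ satisfies the convex condition
\begin{equation}\label{eq:cone}
\hat g(s)^\T(y(s)-w(s))\ge\kappa^{-1/2}|y(s)-w(s)| .
\end{equation}
Use \eqref{eq:cone} in place of \eqref{eq:cand} to define candidates, and replace each of the $k$ calls of a round by the following procedure on its interval $[s_0,s_0+\sigma]$.

Let $\pi(x)$ be the polynomial with $J_{s_0,\sigma}\pi(x)=x$. Put $r=(3k)^k(12b+4)+3$ and $s_i=s_0+i\sigma/(2n)$, with $n$ chosen below. Define $T_ix=\sigma^{-k}\pi(x)(s_i)$, so that $|T_i|\le3$. Start with $x_0=0$. At time $s_i$, $0\le i<n$, the output is on $p+\pi(x_i)$. Sample the gradient, let $x_{i+1}$ be the projection of
\[
x_i-n^{-1/2}T_i^\T\hat g(s_i)
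\]
onto $\{|x|\le r\}$, and blend to $p+\pi(x_{i+1})$ on $[s_i,s_{i+1}]$. Blend back to $p$ during the second half of the interval. Since $|x_{i+1}-x_i|\le3n^{-1/2}$, Lemma~\ref{lem:jets} bounds the input by $Cn^{k-1/2}$.

Let $w$ be admissible, satisfy \eqref{eq:cone} at the samples, and have $\|w-p\|_{t,\tau}\le4b$. Let $\pi(z_i)$ be the Taylor polynomial of $w-p$ at $s_i$. The derivative of this polynomial with respect to its base point $s$ is $(w-p)^{(k)}(s)(\cdot-s)^{k-1}/(k-1)!$, whose norm $\|\cdot\|_{s_0,\sigma}$ is at most $6/\sigma$. Hence $|z_{i+1}-z_i|\le3/n$ and $|z_i|\le r$. Put
\[
e_i=\sigma^{-k}|y(s_i)-w(s_i)|=|T_i(x_i-z_i)| .
\]
By \eqref{eq:cone} and nonexpansiveness of the projection,
\[
|x_{i+1}-z_{i+1}|^2\le|x_i-z_i|^2-\frac{2e_i}{\sqrt{\kappa n}}+\frac{9+12r}n .
\]
Summing shows that the mean of the $e_i$ is at most $\frac12(r^2+12r+9)\sqrt{\kappa/n}$. Choose $n\le C\kappa$ so that this is at most $1/8$. Then $e_i\le1/2$ at three quarters or more of the samples. Any two such curves are therefore within $\sigma^k$ at a common sample in each of the $k$ intervals. By Lemma~\ref{lem:jets}(c), they are within $c$ in $\|\cdot\|_{t,\tau}$.

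Now let $w$ be a candidate with $\Delta=\|y^*-w\|_{t,\tau}>0$. Apply this conclusion to $w$ and $w+\theta(y^*-w)$, where $\theta=\min\{1,2b/\Delta\}$. It gives $\theta\Delta\le c<2b$, so $\theta=1$ and $\Delta\le c$. Both conclusions of Lemma~\ref{lem:round} thus hold for $w^\circ=y^*$. The proofs of parts (i) and (iii) in Appendix~\ref{app:main} apply with $\Gamma_0=C\kappa^{k-1/2}$.

\end{document}
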